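\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{Smoothed Complexity of Speed Scaling\\ with a Sleep State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A processor draws power $P(s)$ when it runs at speed $s$. It can also sleep for free, but pays $C>0$ for each wake-up. The function $P$ is convex and nondecreasing, $P(0)>0$, and $P(s)/s$ attains its minimum. {\it Speed scaling with a sleep state} asks for a minimum-energy preemptive schedule of $n$ jobs with arrival times, deadlines and volumes. Kumar and Shannigrahi showed that it is NP-hard for every fixed processor with $P''>0$.

In this paper, we show that a small amount of noise in the times removes this hardness. Suppose that the end points of the job windows are independent and have unimodal densities on $[0,T]$ bounded by $\phi/T$. Then, for every fixed processor and arbitrary fixed volumes, an exactly optimal schedule can be found in expected time polynomial in $n$ and $\phi$. This holds on a real RAM that can evaluate $P$ and intersect two curves derived from $P$. For rational piecewise polynomial $P$ and sufficiently finely rounded times, it also holds on a Turing machine. Noise in the processor has no such effect. We give one reduction from the partition problem, independent of $P$ and $C$, that proves NP-hardness simultaneously for all processors that satisfy a mild regularity condition, including all those with $P(s)=s^\alpha+\beta$, $\alpha>1$, $\beta>0$.
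\end{abstract}

\section{Introduction}

We study a processor that can save energy in two ways. While active, it may run at any speed $s\ge0$ and then draws power $P(s)$, where $P$ is convex and nondecreasing and $P(0)>0$. It may also sleep, which is free, but every return to the active state costs $C>0$. As usual, we assume that $P(s)/s$ attains its minimum, and call the least minimizer $s^*$ the {\it critical speed}. We do not require $P$ to be differentiable, so it may be piecewise linear. Work on this model and its relatives includes \cite{albers,aho,skeletons,bampis,bansal,baptiste,bcd,bidlingmaier,irani_pruhs,irani,yao}.

Each of $n$ jobs has a positive volume. It must be processed, possibly with preemptions, in the {\it window} between its arrival time and its deadline. The problem of doing so with the least energy is called {\it speed scaling with a sleep state}. As in \cite{aho}, the processor is active at the first arrival and at the last deadline, so every sleep period costs $C$. Irani et al.\ \cite{irani} introduced the problem and gave a $2$-approximation. Albers and Antoniadis \cite{albers} improved the ratio to $4/3$ and proved NP-hardness when the processor is part of the input. Kumar and Shannigrahi \cite{ks} proved NP-hardness for every fixed $C$ and every fixed $P$ with $P''>0$. Antoniadis et al.\ \cite{aho} then gave a fully polynomial-time approximation scheme. Exact polynomial-time algorithms are known for a processor with one speed \cite{baptiste,bcd} and for agreeable deadlines \cite{bampis}.

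The hard instances of \cite{ks} are finely tuned. Their times and volumes are computed from $P$ and $C$ so that $n$ tangents have exactly the same slope. Does the hardness survive when the data are slightly perturbed? We study this question by smoothed analysis \cite{spielman}. An adversary fixes the processor, the volumes and a number $T$, and then chooses a distribution of one of the following two kinds. The parameter $\phi\ge1$ limits the precision of the adversary.
\begin{itemize}
\item In the {\it end point model}, the $2n$ end points of the windows are independent, and each has a unimodal density on $[0,T]$ bounded by $\phi/T$. The smaller end point of a job is its arrival time. For example, the adversary may choose any instance in $[0,T]$, and each of its times receives uniform or Gaussian noise of width $\Theta(T/\phi)$, conditioned on staying in $[0,T]$.
\item In the {\it length model}, the adversary fixes the order of the end points, including which of them coincide. The distances between consecutive distinct end points are independent, have arbitrary densities bounded by $\phi/T$, and sum to at most $T$. This model preserves any combinatorial structure that the adversary wants, such as the one used in \cite{albers,ks}.
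\end{itemize}

In this paper, we give an algorithm that always returns an optimal schedule. In both models its expected running time is polynomial in $n$, $\phi$ and $\gamma=P(s^*)/P(0)$ (Theorem \ref{thm:main}). The number $\gamma$ is a constant for a fixed processor, and it equals $\alpha/(\alpha-1)$ for $P(s)=s^\alpha+\beta$. Time is counted on a real RAM with two operations on $P$, which are specified in Section \ref{sec:alg}. For rational piecewise polynomial $P$, we also obtain a Turing machine bound in the end point model with finely rounded times (Corollary \ref{cor:bits}). To our knowledge, this is the first polynomial bound for an exact algorithm that restricts neither the order of the windows nor the shape of $P$. We do not optimize the degree of the polynomial. We do not know whether noise in the volumes alone is enough, or whether the result extends to several sleep states.

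The proof builds on three earlier ideas. We first turn the {\it skeletons} of Antoniadis, Kumar and Kumar \cite{skeletons}, which they used for approximation at a single speed, into an exact reformulation of our problem. We then split solutions at a least urgent job, following Baptiste \cite{baptiste}, and keep lists of useful partial solutions, as Nemhauser and Ullmann \cite{nemhauser} do for knapsack. Finally, we bound the lists by comparing the best solutions with and without a given element, as in the analysis of Pareto sets by Beier et al.\ \cite{brrv,bv1}. The general theorems of that area \cite{bv2,roeglin} need the random numbers to be coefficients of linear functions. Here the cost of a solution is the value of a convex program, and its sensitivity to the noise can be zero or arbitrarily small. The main new step is Lemma \ref{lem:witness}. It shows that whenever one solution overtakes another as a volume grows, it is comparably sensitive to the length of some interval on which the other solution does not depend.

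We also show that perturbing the processor does not help (Theorem \ref{thm:hard}). For this we use the NP-hard {\it partition problem}, which asks whether positive integers $a_1,\dots,a_n$ can be split into two parts of equal sum. Our reduction does not look at $P$ or $C$. For sufficiently large instances, it is correct for every processor on which $\ln P''(s)$ is a Lipschitz function of $\ln s$ below the critical speed.

\section{The Reformulation and its Properties}

We begin with some notation. Let $\lambda=P(s^*)/s^*$ and $x^+=\max(x,0)$. We write $P=\bar P+R$, where
\[
\bar P(s)=\begin{cases}\lambda s,& s\le s^*,\\ P(s),& s\ge s^*,\end{cases}
\qquad
R(s)=\begin{cases}P(s)-\lambda s,& s\le s^*,\\ 0,& s\ge s^*.\end{cases}
\]
Below $s^*$, the function $R$ is the one used in \cite{ks}.

\begin{lemma}
\label{lem:mu}
The functions $\bar P$ and $R$ are convex, $R$ is nonincreasing, and $R(s)\ge P(0)-\lambda s$. There is a finite measure $\mu$ on $(0,s^*]$ such that, for all $s\ge0$,
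\[
R(s)=\int(\sigma-s)^+\,d\mu(\sigma)
\qquad\text{and}\qquad
\int_{\sigma>s}\sigma\,d\mu(\sigma)\ \ge\ \frac{s^*}{\gamma}\,\mu\{\sigma>s\}.
\]
\end{lemma}
\begin{proof}
The line $\lambda s$ supports $P$ at $s^*$, which gives the convexity and the monotonicity. Since $P$ is nondecreasing, the right derivative of $R$ at $0$ is at least $-\lambda$, and so $R(s)\ge P(0)-\lambda s$. Let $\mu$ be the second derivative of $R$, taken as a measure. It satisfies the first formula, its mass is at most $\lambda$, and $\int\sigma\,d\mu=R(0)=P(0)$. Its mean is therefore at least $P(0)/\lambda=s^*/\gamma$. Discarding the values below a threshold cannot decrease the mean.
\qed
\end{proof}

The arrival times and deadlines cut the time horizon into {\it zones} $1,\dots,m$, where $m<2n$. Zone $z$ has length $\ell_z$, and a set $Z$ of zones has total length $\ell(Z)$. A {\it range} $[x,y]$ is a set of consecutive zones. Job $j$ has volume $v_j$, and its window is a range $W_j$. The list of these ranges is the {\it order type} of the instance. We number the jobs by nondecreasing deadline, breaking ties in a fixed way.

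An {\it assignment} gives amounts $q_{jz}\ge0$ of each job $j$ to the zones $z\in W_j$, with $\sum_z q_{jz}\le v_j$. It is {\it complete} if equality holds for every job. The {\it speed} of zone $z$ is $s_z=\sum_j q_{jz}/\ell_z$. We need the following fact about the YDS algorithm, which repeatedly finds an interval of maximum density, runs the jobs whose windows lie inside it at that density, and removes them together with the interval.

\begin{lemma}
\label{lem:yds}
\cite{bansal,yao} The YDS algorithm computes, with polynomially many arithmetic operations, a complete assignment in which every job uses only the slowest zones of its window. Every such assignment minimizes $\sum_z\ell_zF(s_z)$ among complete assignments, for every continuous convex $F$.
\end{lemma}

A {\it pattern} is a set $A$ of zones. It stands for the zones in which the processor does not sleep. We define
\[
\Phi(A)=\min\sum_{z\in A}\ell_zR(s_z),
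\]
where the minimum is over all assignments. To compute it, we cut out the zones outside $A$, drop the jobs whose windows miss $A$, and run YDS. Since $R$ is nonincreasing, completing an assignment does no harm, so the result is optimal. We call its speeds the {\it YDS speeds of $A$}.

Let $v(Z)$ be the total volume of the jobs whose windows meet $Z$. This function is submodular. The {\it deficiency} of $A$ at speed $\sigma$ is
\[
D_A(\sigma)=\max_{Z\subseteq A}\ \bigl(\sigma\ell(Z)-v(Z)\bigr).
\]

\begin{lemma}
\label{lem:def}
Let $s_z$ be the YDS speeds of $A$. Then
\[
D_A(\sigma)=\sum_{z\in A}\ell_z(\sigma-s_z)^+
\qquad\text{and}\qquad
\Phi(A)=\int D_A(\sigma)\,d\mu(\sigma).
\]
Every set $Z$ that attains $D_A(\sigma)$ contains all zones of $A$ with $s_z<\sigma$ and none with $s_z>\sigma$.
\end{lemma}
\begin{proof}
Send flow from the jobs, with supplies $v_j$, to the zones of $A$ in their windows, with capacities $\sigma\ell_z$. By the max-flow min-cut theorem, the least possible unused capacity is $D_A(\sigma)$. It is also the minimum of $\sum_{z\in A}\ell_z(\sigma-s_z)^+$ over all assignments, and the YDS speeds attain this minimum by Lemma \ref{lem:yds}. This proves the first formula, and integration gives the second. For the last claim, note that $\sigma\ell(Z)-v(Z)\le\sum_{z\in Z}\ell_z(\sigma-s_z)$ for every $Z\subseteq A$.
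\qed
\end{proof}

In particular, $\Phi(A)$ is nondecreasing in $A$ and in every length, and it does not depend on the lengths outside $A$.

We call a range $[x,y]$ {\it free} if no window is contained in $[x+1,y-1]$. Single zones are free, and so are subranges of free ranges. Let $w(A)$ be $C$ times the least number of free ranges that partition the zones outside $A$. Note that $w$ depends only on the order type. Let $\bar s_z$ be the YDS speeds of the whole instance, and put $E_0=\sum_z\ell_z\bar P(\bar s_z)$.

\begin{lemma}
\label{lem:reform}
The minimum energy is $E_0+\min_A\bigl(w(A)+\Phi(A)\bigr)$. More precisely:
\begin{enumerate}
\item If $A$ is the set of zones in which a feasible schedule does not sleep, then this schedule uses energy at least $E_0+w(A)+\Phi(A)$.
\item For every pattern $A$, a feasible schedule with energy at most $E_0+w(A)+\Phi(A)$ can be built with polynomially many arithmetic operations.
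\end{enumerate}
\end{lemma}
\begin{proof}
(1) The zones that overlap one sleep period form a range. It is free, since no window lies inside a sleep period. Hence the wake-ups cost at least $w(A)$. Let $s_z$ be the average speed in zone $z$. By Jensen's inequality, a zone of $A$ uses energy at least $\ell_zP(s_z)$. Any other zone uses at least $\ell_z\bar P(s_z)$, because $\bar P\le P$ and $\bar P(0)=0$. The sum of these bounds is $\sum_z\ell_z\bar P(s_z)+\sum_{z\in A}\ell_zR(s_z)\ge E_0+\Phi(A)$.

(2) Take the YDS assignment of $A$ and discard work until no speed exceeds $s^*$. It still attains $\Phi(A)$. Give each zone $z$ of the instance the capacity $\ell_z\max(s^*,\bar s_z)$. Our assignment respects these capacities, and so does the complete YDS assignment of the whole instance. We can therefore complete our assignment by shortest augmenting paths, and these never decrease the load of a zone. Let $u_z$ be the resulting speeds. Then $\sum_{z\in A}\ell_zR(u_z)\le\Phi(A)$. The function $\bar P(s)-\lambda s$ is nondecreasing and vanishes on $[0,s^*]$, so $\bar P(u_z)-\lambda u_z\le\bar P(\bar s_z)-\lambda\bar s_z$. Both assignments are complete, and hence $\sum_z\ell_z\bar P(u_z)\le E_0$.

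In a zone of $A$ we run at speed $u_z$ throughout. In any other zone we process the load at speed $\max(u_z,s^*)$, which takes energy $\ell_z\bar P(u_z)$. It remains to collect the unused time. Let $[x,y]$ be one of the free ranges that define $w(A)$. The window of every job processed there contains $x$ or $y$. We move the pieces of the jobs of the first kind to the start of the range and all other pieces to its end, keeping the order within each group. Every piece stays in its window. The unused time of the range is now one interval, and we sleep through it at cost $C$.
\qed
\end{proof}

\section{The Algorithm and its Properties}
\label{sec:alg}

By Lemma \ref{lem:reform}, it suffices to minimize $w(A)+\Phi(A)$. We work on a real RAM that knows $C$ and $s^*$ and has two further operations. The first evaluates $P$. The second returns the interval of zeros of a function
\[
p\ \mapsto\ K+L\,R\Bigl(\frac{V+p}{L}\Bigr)-L'\,R\Bigl(\frac{V'+p}{L'}\Bigr),
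\]
possibly without its last term, on a bounded interval where this function is monotone. This is the usual assumption for computing lower envelopes \cite{sharir}. For $P(s)=s^3+\beta$, it amounts to solving cubic equations.

A {\it subproblem} is a tuple $Q=(a,c,b,k)$ with $1\le a\le c\le b\le m$ and $0\le k\le n$. Its zones are those of $[a,b]$. Its jobs are the jobs $j\le k$ whose windows start in $[a,b]$, with their windows cut off at $b$, and one extra job called the {\it filler}. The filler has number $k+1$, window $[c,b]$ and a variable volume $p\ge0$. The cost of a pattern $A\subseteq[a,b]$ is
\[
f_A(p)=w(A)+\Phi(A;p).
\]
Here $\Phi(A;p)$ refers to the jobs of $Q$, and $w(A)$ refers to partitions of $[a,b]\setminus A$ into ranges that are free in the original instance. The {\it winner} at $p$ is the pattern of least cost, where ties go to the least value of $\chi(A)=\sum_{z\in A}2^z$. Let $\Win(Q)$ be the set of patterns that win at some $p\ge0$. We are looking for the winner of $(1,m,m,n)$ at $p=0$.

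We first describe how $f_A$ depends on $p$. Let $D^1_A(\sigma)$ and $D^0_A(\sigma)$ be the deficiencies of $A$ and of $A\setminus[c,b]$ without the filler. Put $\Delta_A=D^1_A-D^0_A$. With the filler, the deficiency of $A$ is
\begin{equation}
\label{eq:def}
\max\bigl(D^0_A(\sigma),\,D^1_A(\sigma)-p\bigr)=D^0_A(\sigma)+\bigl(\Delta_A(\sigma)-p\bigr)^+ .
\end{equation}
By Lemma \ref{lem:def}, it follows that
\begin{equation}
\label{eq:phi}
\Phi(A;p)=\int D^0_A\,d\mu+\int(\Delta_A-p)^+\,d\mu .
\end{equation}
Thus $f_A$ is convex, nonincreasing and Lipschitz. Since $\Delta_A(\sigma)\le\sigma\ell(A)$, it is constant for $p\ge s^*\ell(A)$.

\begin{lemma}
\label{lem:delta}
Let $A,B$ be patterns of $Q$, and let $\sigma\le\sigma'$. If some set $Z$ that attains $D^1_B(\sigma)$ is contained in $A$, then $\Delta_A(\sigma')\ge\Delta_B(\sigma)$. In particular, $\Delta_A$ is nondecreasing.
\end{lemma}
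\begin{proof}
Let $Y$ attain $D^0_A(\sigma')$. Then $Y\cup Z\subseteq A$ and $Y\cap Z\subseteq B\setminus[c,b]$. Using the submodularity of $v$, which here does not count the filler, we obtain
\begin{align*}
D^1_A(\sigma')+D^0_B(\sigma)
&\ge\sigma'\ell(Y\cup Z)+\sigma\ell(Y\cap Z)-v(Y\cup Z)-v(Y\cap Z)\\
&\ge\sigma'\ell(Y)+\sigma\ell(Z)-v(Y)-v(Z)\\
&=D^0_A(\sigma')+D^1_B(\sigma).
\end{align*}
The second claim is the case $B=A$.
\qed
\end{proof}

\begin{lemma}
\label{lem:envelope}
Given $M$ distinct patterns of $Q$, we can determine the best of them for all $p\ge0$, with ties decided by $\chi$, in $M\cdot\mathrm{poly}(n)$ operations.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:def}, the function $\Delta_A$ is continuous and piecewise linear, has at most $2m$ breakpoints, and is obtained from two runs of YDS. It is nondecreasing and vanishes at $0$. Suppose that $\Delta_A(\sigma)=L\sigma-V$ on $[\sigma_1,\sigma_2]$, where $L>0$. For $p$ between $\Delta_A(\sigma_1)$ and $\Delta_A(\sigma_2)$, the difference $(\Delta_A(\sigma)-p)^+-(L\sigma-V-p)^+$ is zero if $\sigma\le\sigma_2$, and is independent of $p$ if $\sigma\ge\sigma_2$. For these $p$, equation (\ref{eq:phi}) gives
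\[
f_A(p)=K+L\,R\bigl((V+p)/L\bigr),
\]
and one more run of YDS determines the constant $K$. Hence $f_A$ consists of $O(m)$ pieces, each of this form or constant.

Consider two nonconstant pieces. Since $R$ is convex, their difference is monotone on any interval on which $(V+p)/L-(V'+p)/L'$ keeps its sign, and this expression is affine in $p$. If one piece is constant, the difference is monotone everywhere. So the better of two pieces changes at most twice on their common domain, and our operations locate these changes. Consequently, the sequence of best pieces of any subfamily is a Davenport--Schinzel sequence of order $4$, and has length $O(Mm\log(Mm+1))$ \cite{sharir}. This includes pieces that are best at a single point. We compute the sequence by halving the family and merging the two results. The bound follows because $M\le2^m$.
\qed
\end{proof}

\begin{lemma}
\label{lem:split}
Let $Q$ be a subproblem on $[a,b]$, and let $A\in\Win(Q)$ be different from $\emptyset$ and $\{b\}$. Then there are a zone $z<b$ and subproblems $Q_1$ on $[a,z]$ and $Q_2$ on $[z+1,b]$ such that $A\cap[a,z]\in\Win(Q_1)$ and $A\cap[z+1,b]\in\Win(Q_2)$.
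\end{lemma}
\begin{proof}
Let $A$ win at $p$. Among the assignments to the zones of $A$ that attain $\Phi(A;p)$, choose one that maximizes $\sum_{j,z}jz\,q_{jz}$.

\medskip\noindent
\textbf{Case 1.} Some job has work in a zone before $b$.

Let $h$ be the largest number of such a job; it may be the filler. Let $z$ be the last zone before $b$ in which $h$ has work. We claim that no job $j<h$ whose window starts in $[a,z]$ has work in a zone $z'>z$. Otherwise $z\in W_j$, and also $z'\in W_h$, because $W_h$ does not end before $W_j$. We could then move a little work of $j$ from $z'$ to $z$, and the same amount of $h$ from $z$ to $z'$. This keeps all speeds and increases $\sum jz\,q_{jz}$, a contradiction.

Put $Q_1=(a,\min W_h,z,h-1)$ and $Q_2=(z+1,b,b,h-1)$. Let $p_1$ be the work of $h$ in $[a,z]$, and let $p_2$ be the work of the jobs $j\ge h$ in zone $b$.

\medskip\noindent
\textbf{Case 2.} No job has work in a zone before $b$.

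Let $z<b$ be any zone of $A$. Put $Q_1=(a,z,z,0)$ and $Q_2=(z+1,b,b,0)$. Let $p_1=0$, and let $p_2$ be the work in zone $b$.

\medskip
In both cases, let $A_1=A\cap[a,z]$ and $A_2=A\cap[z+1,b]$. Our assignment splits into assignments for $Q_1$ and $Q_2$ with filler volumes $p_1$ and $p_2$. Since $z\in A$, we have $w(A)=w(A_1)+w(A_2)$. Conversely, any two assignments for $Q_1$ and $Q_2$ with these filler volumes combine into one for $Q$, because the work that defined $p_1$ and $p_2$ can serve as the two fillers. Also, $w$ is subadditive under concatenation. So, if $B_i$ is the winner of $Q_i$ at $p_i$, then
\[
f_{B_1\cup B_2}(p)\le f_{B_1}(p_1)+f_{B_2}(p_2)\le f_{A_1}(p_1)+f_{A_2}(p_2)\le f_A(p).
\]
As $A$ wins at $p$, equality holds throughout. The tie-breaking rule gives $\chi(B_i)\le\chi(A_i)$ for $i=1,2$, and $\chi(A_1)+\chi(A_2)\le\chi(B_1)+\chi(B_2)$. Therefore $A_i=B_i$.
\qed
\end{proof}

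The algorithm treats the ranges $[a,b]$ in order of increasing size. The {\it candidates} for $[a,b]$ are $\emptyset$, $\{b\}$ and all unions $A_1\cup A_2$ with $A_i\in\Win(Q_i)$, where $Q_1$ and $Q_2$ are subproblems on $[a,z]$ and $[z+1,b]$ for some $z$. We remove duplicates and apply Lemma \ref{lem:envelope} to the candidates, once for each subproblem $Q$ on $[a,b]$. By Lemma \ref{lem:split} every winner is a candidate, so this yields exactly $\Win(Q)$. At the end, we turn the winner of $(1,m,m,n)$ at $p=0$ into a schedule by Lemma \ref{lem:reform}. We have shown the following.

\begin{lemma}
\label{lem:time}
The algorithm returns an optimal schedule for every instance. It uses at most $\mathrm{poly}(n)\cdot\bigl(1+\sum|\Win(Q_1)|\,|\Win(Q_2)|\bigr)$ operations, where the sum is over the polynomially many pairs of subproblems on adjacent ranges.
\end{lemma}

\section{Proof of the Smoothed Bound}

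In this section, we bound the expectation of the products in Lemma \ref{lem:time}. All events below are determined by the order type and the zone lengths. We call an event {\it $\eta$-thin at $z$} if any two of its outcomes that differ only in $\ell_z$ have values of $\ell_z$ less than $\eta$ apart.

\begin{lemma}
\label{lem:thin}
In both models, an event that is $\eta$-thin at some zone has probability at most $2n\phi\eta/T$. Moreover, let $y<z$. If $\Ev_1$ is $\eta$-thin at $y$ and does not depend on $\ell_z$, and $\Ev_2$ is $\eta$-thin at $z$ and does not depend on $\ell_y$, then $\Pr[\Ev_1\cap\Ev_2]\le(2n\phi\eta/T)^2$.
\end{lemma}
\begin{proof}
In the length model, both claims follow by conditioning on the other lengths.

In the end point model, we generate end point $e$ as the abscissa of a uniformly random point under the graph of its density $g_e$. Given the height $u$ of this point, the end point is uniform on the set $I_e=\{g_e>u\}$, which is an interval by unimodality. The height has density $|\{g_e>u\}|$ on $[0,\phi/T]$, so $\E[1/|I_e|]\le\phi/T$. We condition on all heights. The vector of end points is then uniform in the box $\prod_eI_e$.

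Take a point of this box that lies in $\Ev_1\cap\Ev_2$. Move all end points before zone $y$ to the left, by the largest common multiple of $\eta$ that keeps them in their intervals. In the same way, move all end points after zone $z$ to the right. This keeps the order type and changes no lengths other than $\ell_y$ and $\ell_z$. Two points with the same image differ only by multiples of $\eta$ in $\ell_y$ and $\ell_z$, so they are equal by thinness. The map is thus injective. It is piecewise a translation, so it preserves volume.

In every image, some end point $e$ is within $\eta$ of the left end of $I_e$, and a different end point $e'$ is within $\eta$ of the right end of $I_{e'}$. The conditional probability of $\Ev_1\cap\Ev_2$ is therefore at most $\sum_{e\ne e'}\eta^2/(|I_e||I_{e'}|)$. The heights are independent, so taking expectations proves the second claim. The first claim is proved in the same way with a single move.
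\qed
\end{proof}

Fix a subproblem $Q=(a,c,b,k)$. To deal with ties, we replace the numbers $w(A)$ by constants $\omega_A$, which may depend on the order type but not on the lengths. We now show the vector $\ell$ of lengths in the notation, and put
\[
g_A(p;\ell)=\omega_A+\Phi(A;p,\ell),\qquad
G_z=\min_{A\not\ni z}g_A,\qquad H_z=\min_{A\ni z}g_A .
\]
Let $\mathbf{e}_z$ be the $z$-th unit vector. For $z\in[a,b]$, $t\ge0$ and $\eta>0$, let $\Ev(z,t,\eta)$ be the event that $\ell_z>\eta$ and
\[
H_z(t;\ell-\eta\mathbf{e}_z)\ <\ G_z(t;\ell)\ \le\ H_z(t;\ell).
\]
The function $G_z$ does not depend on $\ell_z$, and $H_z$ is nondecreasing in $\ell_z$. So this event is $\eta$-thin at $z$. It does not depend on the lengths outside $[a,b]$.

For a given instance, we call the constants {\it generic} if the following holds: whenever $g_A(p)=g_B(p)$ with $A\ne B$ and $p>0$, both functions are differentiable at $p$ and their derivatives differ. A {\it switch} is a value $p^*>0$ such that some pattern $A$ is the unique minimizer of $g_A(p)$ for all $p$ slightly below $p^*$, but not for $p=p^*$. Let $\kappa=2\gamma/s^*$.

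\begin{lemma}
\label{lem:witness}
Suppose that the constants are generic and that $p^*$ is a switch. Then $p^*\le s^*T$. Moreover, there is a zone $z\in[a,b]$ such that, for all sufficiently small $\epsilon>0$, the event $\Ev(z,t,\kappa\epsilon)$ holds for every $t\in[p^*-\epsilon,p^*)$.
\end{lemma}
\begin{proof}
Let $A$ be the unique minimizer slightly below $p^*$. By continuity, it is a minimizer at $p^*$. Let $B$ be another one. Genericity gives $g_B'(p^*)<g_A'(p^*)$. By (\ref{eq:phi}), the right and left derivatives of $g_B$ at $p^*$ are $-\mu\{\Delta_B>p^*\}$ and $-\mu\{\Delta_B\ge p^*\}$, and likewise for $A$. Therefore
\begin{equation}
\label{eq:theta}
\mu\{\Delta_B=p^*\}=0
\qquad\text{and}\qquad
\theta:=\mu\{\Delta_B>p^*\}>\mu\{\Delta_A>p^*\}.
\end{equation}
Since $\theta>0$, some $\sigma\le s^*$ satisfies $p^*<\Delta_B(\sigma)\le s^*T$. This proves the first claim.

We now choose $z$. Let $s_y$ be the YDS speeds of $B$ for filler volume $p^*$. The function $\Delta_B$ is continuous and nondecreasing, so $\{\Delta_B>p^*\}=(s,\infty)$ for some $s$. By (\ref{eq:theta}), there is a $\sigma>s$ with $\Delta_A(\sigma)\le p^*$. As $\Delta_A$ is nondecreasing, we may take $\sigma$ so close to $s$ that no $s_y$ lies in $(s,\sigma]$. By Lemma \ref{lem:def}, the deficiency of $B$ at $\sigma$, with the filler, is attained by
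\[
Z=\{y\in B: s_y\le s\}.
\]
By (\ref{eq:def}), its value is $D^1_B(\sigma)-p^*>D^0_B(\sigma)$. So $Z$ meets $[c,b]$ and attains $D^1_B(\sigma)$. If $Z\subseteq A$, Lemma \ref{lem:delta} would give $\Delta_A(\sigma)\ge\Delta_B(\sigma)>p^*$, a contradiction. Hence there is a zone $z\in B\setminus A$ with $s_z\le s$.

Next, we replace $(p^*,\ell)$ by $(p^*-\epsilon,\ \ell-\kappa\epsilon\mathbf{e}_z)$ and let $\sigma$ be arbitrary. The deficiency of $B$ at $\sigma$ is a maximum of affine functions of $\epsilon$, one for each $Y\subseteq B$. The slope of such a function has a term $1$ if $Y$ meets $[c,b]$, and a term $-\kappa\sigma$ if $z\in Y$. The right derivative of the deficiency at $\epsilon=0$ is the largest slope among the sets $Y$ that are maximizers at $\epsilon=0$.
\begin{itemize}
\item If $\sigma>s$, every maximizer contains $z$ by Lemma \ref{lem:def}. The derivative is at most $1-\kappa\sigma$.
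\item If $\Delta_B(\sigma)<p^*$, no maximizer meets $[c,b]$, because $D^1_B(\sigma)-p^*<D^0_B(\sigma)$. The derivative is at most $0$.
\end{itemize}
The remaining values of $\sigma$ form a $\mu$-null set by (\ref{eq:theta}). The slopes are bounded on $(0,s^*]$, so we may differentiate under the integral of Lemma \ref{lem:def}. By Lemma \ref{lem:mu}, the right derivative of $g_B(p^*-\epsilon;\ell-\kappa\epsilon\mathbf{e}_z)$ at $\epsilon=0$ is at most
\[
\int_{\sigma>s}(1-\kappa\sigma)\,d\mu(\sigma)\ \le\ \theta-\kappa\,\frac{s^*}{\gamma}\,\theta\ =\ -\theta\ <\ 0 .
\]
Note that the same $\kappa$ works however small $\theta$ is.

All costs are nonincreasing in $p$. So, for small $\epsilon$ and $t\in[p^*-\epsilon,p^*)$,
\begin{align*}
H_z(t;\ell-\kappa\epsilon\mathbf{e}_z)&\le g_B(p^*-\epsilon;\ell-\kappa\epsilon\mathbf{e}_z)\\
&<g_B(p^*;\ell)=g_A(p^*;\ell)\le g_A(t;\ell).
\end{align*}
Finally, $A$ is a minimizer at $t$ and $z\notin A$, so $g_A(t;\ell)=G_z(t;\ell)\le H_z(t;\ell)$.
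\qed
\end{proof}

\begin{lemma}
\label{lem:count}
In both models, any two subproblems $Q_1$ and $Q_2$ on disjoint ranges satisfy
$\E\bigl[\,|\Win(Q_1)|\,|\Win(Q_2)|\,\bigr]\le(1+8n^2\phi\gamma)^2$.
\end{lemma}
\begin{proof}
Let the variables $U_A$, for $A\subseteq[1,m]$, be uniform on $[0,1/2]$ and independent of each other and of the instance. They are used only in the analysis. For $\xi>0$ and each subproblem $Q$, take
\[
\omega_A=w(A)+\xi\bigl(\chi(A)+U_A\bigr).
\]
For every instance, these constants are almost surely generic. Indeed, the function $\Phi(A;\cdot)-\Phi(B;\cdot)$ is Lipschitz, so it maps the set where its derivative vanishes to a null set. Its two terms are convex, so they are differentiable outside a countable set. Thus only a null set of values of $\omega_B-\omega_A$ violates genericity, and this difference has a density.

Let $N_\xi(Q)$ be the number of patterns $A$ that are the unique minimizer of $g_A(p)$ for some $p$. If $A$ wins at $p$, then it is the unique minimizer at $p$ for all small $\xi$, because distinct values of $\chi$ differ by at least $1$. So $|\Win(Q)|\le N_\xi(Q)$ for all small $\xi$. By Fatou's lemma, it suffices to bound $\E[N_\xi(Q_1)N_\xi(Q_2)]$ for a fixed $\xi$.

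A pattern that is the unique minimizer at $p$ remains so on a maximal interval $[p,p^*)$. Different patterns give different values of $p^*$, and every finite $p^*$ is a switch. Hence $Q$ has at least $N_\xi(Q)-1$ switches.

For a positive integer $r$, put $\epsilon=s^*T/r$. Let $X_r(Q)$ count the pairs $(z,t)$ for which $\Ev(z,t,\kappa\epsilon)$ holds, where $z$ is a zone of $Q$ and $t\in\{0,\epsilon,\dots,(r-1)\epsilon\}$. By Lemma \ref{lem:witness}, each switch contributes such a pair when $r$ is large. Any two switches eventually contribute different values of $t$. Therefore, almost surely,
\[
N_\xi(Q)\le1+\liminf_{r\to\infty}X_r(Q).
\]
There are at most $2nr$ pairs for each subproblem. We condition on the $U_A$ and apply Lemma \ref{lem:thin} with $\eta=\kappa\epsilon$, so that $2n\phi\eta/T=4n\phi\gamma/r$. Since the two ranges are disjoint, we obtain
\[
\E[X_r(Q_i)]\le8n^2\phi\gamma
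\qquad\text{and}\qquad
\E[X_r(Q_1)X_r(Q_2)]\le(8n^2\phi\gamma)^2 .
\]
A second use of Fatou's lemma completes the proof.
\qed
\end{proof}

\begin{theorem}
\label{thm:main}
Let $C>0$, and let $P$ be convex and nondecreasing, with $P(0)>0$ and critical speed $s^*$. Put $\gamma=P(s^*)/P(0)$. The algorithm of Section \ref{sec:alg} computes a minimum-energy schedule for every instance of speed scaling with a sleep state. In the end point model and in the length model, its expected number of operations on the real RAM of that section is $O(n^{c_0}\phi^2\gamma^2)$, where $c_0$ is an absolute constant.
\end{theorem}
\begin{proof}
In either model, the number of zones is almost surely constant, and hence so is the index set of the sum in Lemma \ref{lem:time}. We apply Lemma \ref{lem:count} to each term and use $\phi,\gamma\ge1$.
\qed
\end{proof}

For the common power functions, unit-cost real arithmetic is not needed.

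\begin{corollary}
\label{cor:bits}
Fix a rational $C$ and a function $P$ as in Theorem \ref{thm:main} that consists of finitely many polynomial pieces with rational coefficients and breakpoints. There is a constant $c_1$ with the following property. Draw an instance with rational volumes from the end point model, and round its end points down to multiples of a positive rational $\rho\le2^{-c_1n}T/\phi$. If a window collapses, give it length $\rho$. Then a Turing machine computes an optimal schedule of the rounded instance in expected time polynomial in $\phi$ and in the largest possible encoding length of that instance.
\end{corollary}
\begin{proof}
The number $s^*$ is algebraic. Each function $f_A$ is computed directly from the input. Every number used by the algorithm therefore lies in $\mathbb{Q}(s^*)$, or is a root of a polynomial of bounded degree over this field, and has polynomial encoding length. So each operation takes polynomial time \cite{bpr}. Since $|\Win(Q)|\le2^m$, there are at most $2^{O(n)}$ operations in the worst case. By Lemmas \ref{lem:time} and \ref{lem:count}, it suffices to show that rounding changes the order type or some set $\Win(Q)$ with probability at most $2^{O(n)}\phi\rho/T$.

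We round the end points one at a time. Fix all of them except one, $\tau$, and consider an interval of values of $\tau$ on which the order type is constant. YDS compares only ratios $V/L$, where $V$ is the volume of a set of jobs and $L$ is the length of a set of zones. Hence the signs of $2^{O(n)}$ polynomials of degree at most two in $(\tau,p)$ determine, for every subproblem and pattern, an expression for $f_A(p)$ as a constant plus a sum of terms $L\,R(V/L)$. They also determine the polynomial piece of $R$ used in each term. These polynomials have $2^{O(n)}$ sign vectors in the plane. At most three terms of an expression depend on $(\tau,p)$, so the comparisons between the expressions add $2^{O(n)}$ polynomials of bounded degree.

The signs of all these polynomials determine the winners. A cylindrical decomposition of the plane \cite{bpr} now gives $2^{O(n)}$ values of $\tau$ between which the order type and all sets $\Win(Q)$ are constant. The end point $\tau$ is independent of the others, so it lies within $\rho$ of one of these values with probability at most $2^{O(n)}\phi\rho/T$. We sum over the $2n$ end points.
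\qed
\end{proof}

\section{Proof of NP-hardness Independent of the Processor}

We call a processor {\it regular} if $P''$ exists and is positive on $(0,s^*)$, and there is a constant $\Lambda$ such that
\[
|\ln P''(s)-\ln P''(s')|\le\Lambda\,|\ln s-\ln s'|\qquad\text{for all }s,s'\in(0,s^*).
\]
This holds for $P(s)=s^\alpha+\beta$ with $\alpha>1$ and $\beta>0$. It also holds if $P$ is three times continuously differentiable and $P''>0$ on $[0,s^*]$.

Let $a_1,\dots,a_n$ be an instance of the partition problem with sum $N\ge3$. We use the parameters
\[
s_0=1/N,\qquad \delta=1/N^2,\qquad d=1/N^4 .
\]
As in \cite{albers,ks}, one long job spans $n$ consecutive gadgets. Its volume is $N\delta(s_0/2+3d)$. Gadget $i$ has five zones, which we number $1$ to $5$ locally, and five jobs:
\[
\begin{array}{c|c||c|l}
\ \text{zone}\ &\ \text{length}\ &\ \text{window}\ &\ \text{volume}\\ \hline
1& a_i\delta & \{1\} &\ a_i\delta\,(s_0+2d)\\
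2& 4a_i\delta & \{2,3\} &\ a_i\delta\,(7s_0/2-2d)\\
3& N & \{3\} &\ a_i\delta\,s_0\\
4& a_i\delta & \{3,4\} &\ a_i\delta\,(s_0/2-4d)\\
5& 4a_i\delta & \{5\} &\ 4a_i\delta\,(s_0+d)
\end{array}
\]
This instance is rational, is computable in polynomial time, and does not involve $P$ or $C$. The two sides of a gadget have the same length and the same volume. This will cancel the terms of order zero and one in the expansion of $P$ around $s_0$.

For $I\subseteq\{1,\dots,n\}$, let the pattern $A_I$ consist of zones $1,2$ of the gadgets in $I$ and zones $4,5$ of the other gadgets. Let $u(I)=\sum_{i\in I}a_i-\sum_{i\notin I}a_i$. In the next two lemmas, the processor is regular and $N$ is sufficiently large.

\begin{lemma}
\label{lem:structure}
Let $A$ minimize $w+\Phi$, and let $I$ be the set of gadgets whose zones $1$ and $2$ both belong to $A$. Then $\Phi(A_I)\le\Phi(A_J)$ for every $J$.
\end{lemma}
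\begin{proof}
The ranges $[1,3]$ and $[3,5]$ of a gadget are free. Because of the windows $\{1\}$, $\{3\}$ and $\{5\}$, every free range that contains zone $3$ lies in one of these two. Hence $w(A_J)=nC$ for every $J$. Also, $\Phi(A_J)\le5N\delta P(0)<C$.

The total volume is less than $2$. If $A$ contained zone $3$ of a gadget, removing this zone would raise $w$ by at most $C$. By Lemma \ref{lem:mu}, it would lower $\Phi$ by at least $NP(0)-2\lambda>C$. So $A$ contains no such zone, and each of them needs its own free range. Since $w(A)+\Phi(A)<(n+1)C$, there are no further ranges. It follows that $w(A)=nC$ and $A\supseteq A_I$. Therefore $\Phi(A_I)\le\Phi(A)\le\Phi(A_J)$.
\qed
\end{proof}

\begin{lemma}
\label{lem:gap}
If $u(J)=0$ and $u(I)\ne0$, then $\Phi(A_J)<\Phi(A_I)$.
\end{lemma}
\begin{proof}
We first find the speeds of $A_I$ for an arbitrary $I$. Each zone of $A_I$ lies in the window of exactly one gadget job, and we give it this job. Zones of type $1$ then have speed $s_0+2d$, zones of type $5$ have speed $s_0+d$, and zones of types $2$ and $4$ have speed at most $7s_0/8\le s_0-d$.

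Let $L$ be the total length of the zones of types $2$ and $4$ in $A_I$, so that $N\delta\le L\le4N\delta$. Their jobs and the long job have total volume
\[
\sum_{i\in I}a_i\delta\,(4s_0+d)+\sum_{i\notin I}a_i\delta\,(s_0-d)=s_0L+\delta d\,u(I).
\]
Put $e=\delta d\,u(I)/L$, and note that $|e|\le d$. The long job can thus raise all these zones to the common speed $s_0+e$, and they remain slowest zones of $A_I$. By Lemma \ref{lem:yds}, this assignment attains $\Phi(A_I)$. It satisfies
\[
S(I):=\sum_{z\in A_I}\ell_z(s_z-s_0)^2=4N\delta d^2+\frac{\delta^2d^2u(I)^2}{L}.
\]
If $u(J)=0$ and $u(I)\ne0$, we therefore have $S(I)\ge\bigl(1+\frac1{16N^2}\bigr)S(J)$.

The total length and the total load of $A_I$ do not depend on $I$. All speeds lie within $2d$ of $s_0$, and hence below $s^*$. In this range of speeds we have $R''=P''$ and $|\ln s-\ln s_0|\le4/N^3$. Taylor's theorem and regularity give
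\[
\Phi(A_I)=\Phi_0+\tfrac12P''(s_0)\exp(\vartheta_I)\,S(I),\qquad|\vartheta_I|\le4\Lambda/N^3,
\]
where $\Phi_0$ does not depend on $I$. The lemma follows because $\exp(8\Lambda/N^3)<1+\frac1{16N^2}$ for large $N$.
\qed
\end{proof}

\begin{theorem}
\label{thm:hard}
For every regular processor there is a number $N_0$ such that the following holds whenever $N\ge N_0$. Take any optimal schedule of the instance above, and let $I$ be the set of gadgets in which it sleeps in neither zone $1$ nor zone $2$. Then $a_1,\dots,a_n$ admit a partition if and only if $u(I)=0$. Thus a single reduction shows that finding an optimal schedule is NP-hard for every regular processor.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Let $u(J)=0$. By Lemma \ref{lem:reform}, the zones in which the schedule does not sleep form a pattern that minimizes $w+\Phi$. Lemma \ref{lem:structure} gives $\Phi(A_I)\le\Phi(A_J)$, and Lemma \ref{lem:gap} then gives $u(I)=0$.

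$(\Leftarrow)$ If $u(I)=0$, then $I$ and its complement form a partition.

Only finitely many instances of the partition problem have $N<N_0$, so NP-hardness follows.
\qed
\end{proof}

The number $N_0$ depends only on upper bounds for $\Lambda$, $\lambda$, $1/s^*$, $C$, $1/C$, $P(0)$ and $1/P(0)$. For example, one value of $N_0$ serves all processors with $P(s)=s^\alpha+\beta$, $\alpha\in[2,3]$ and $\beta,C\in[1,2]$. An optimal schedule therefore solves the partition instance however these three parameters are drawn, even if they are drawn after the jobs have been fixed.

\end{document}
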